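# From Exponential to Near-Linear Width: Fitting Local Structures with Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

After $d$ rounds of message passing, a graph neural network (GNN) sees only the $d$-pattern of a node. Yehudai et al. (2021) showed that arbitrary real labels on a set $P$ of $d$-patterns can be fitted by a ReLU GNN with $d+2$ layers and width $\max\{(N+1)^d|C|,\,2\sqrt{|P|}\}$, where $N$ is the maximal degree and $C$ is the set of node features. We replace the exponential term by $O(N\log N)$, which depends on neither $d$ nor $C$, and use only $d+1$ layers. If the labels must also be correct on graphs that contain patterns outside $P$, the term becomes $O(dN\log N)$. For $d$ at least a constant multiple of $\log N$, we prove lower bounds of $\Omega(N)$ and $\Omega(dN/\log^3N)$ in these two settings, which survive any constant number of extra layers. We also show that the term $\sqrt{|P|}$ and the depth $d+1$ cannot be improved. As a consequence, global minima that fail to generalize from small to large graphs already exist in narrow networks.

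## 1. Introduction

GNNs apply the same local computation at every node, so one trained model can be run on graphs of any size. Whether it remains correct on larger graphs depends on how it treats local structures that were absent from the training data.

Yehudai et al. (2021) made this precise using $d$-patterns, the colors produced by $d$ rounds of the Weisfeiler–Leman (WL) algorithm. Their main construction assigns a freely chosen output to each pattern. They deduced that unseen patterns give rise to "bad" global minima, which solve the training task and fail on the test graphs. However, the width of their network is exponential in $d$. For degree 50 and five rounds, their bound exceeds $10^8$.

Later work found much smaller simulations of WL by changing the model. These either put a multilayer network inside every round (Aamand et al., 2022) or replace ReLU by an analytic activation (Amir et al., 2023; Bravo et al., 2024). With one ReLU layer per round, the other bound we know of is linear in the number of nodes or patterns (Geerts et al., 2021). This leaves a basic question: **"How wide must a ReLU GNN be to control its output on $d$-patterns with about $d$ layers?"**

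We show that the answer is governed by two terms. One is the square root of the number of patterns, and the other is nearly linear in the maximal degree.

Our contributions are as follows. (1) We reduce the width term $(N+1)^d|C|$ to $O(N\log N)$ and the depth from $d+2$ to $d+1$, in the same architecture. (2) We prove lower bounds that match our construction up to logarithmic factors in $N$ over a broad range of parameters. (3) We obtain bad global minima in correspondingly smaller networks.

## 2. Preliminaries

**Notation.** We write $\sigma(x)=\max\{x,0\}$ and $[n]=\{1,\dots,n\}$. The logarithm $\log$ has base 2. Graphs are finite, simple and undirected, and each node has a feature from a finite set $C$. The constants $c_0,c_1,c_2>0$, and those hidden by $O$ and $\Omega$, are absolute.

**Graph neural networks.** Like Yehudai et al. (2021), we use the first-order architecture of Morris et al. (2019). The initial state $\mathbf h_v^{(0)}$ is the one-hot encoding of the feature of $v$, and

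$$
\mathbf h_v^{(t)}=\sigma\Big(W_2^{(t)}\mathbf h_v^{(t-1)}+W_1^{(t)}\sum_{u\in\mathcal N(v)}\mathbf h_u^{(t-1)}+\mathbf b^{(t)}\Big). \tag{1}
$$

Weights are arbitrary real numbers. The *width* is the largest dimension of $\mathbf h_v^{(t)}$ for $t\ge1$. The output at a node is an affine function of its last state. As in their construction, this output map is not counted as a layer. For graph tasks, the last states are summed and passed to a fully connected ReLU readout. Since states are nonnegative, a GNN can always be lengthened by identity layers.

**Local patterns.** The *$0$-pattern* of a node is its feature. Its *$t$-pattern* is the pair consisting of its $(t-1)$-pattern and the multiset of $(t-1)$-patterns of its neighbors. By induction, the $t$-pattern of $v$ determines $\mathbf h_v^{(t)}$. A pattern has *degree at most $N$* if it occurs in a graph of maximal degree at most $N$.

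## 3. Overview

### 3.1 The pattern-fitting problem

Let $P$ be a finite set of $d$-patterns with labels $y_p\in\mathbb R$. A GNN **fits** the labels if, in every graph, it outputs $y_p$ at every node whose $d$-pattern is some $p\in P$. We call $P$ **closed** if it is the set of all $d$-patterns of some graph, which may be disconnected. For example, the patterns of a dataset form a closed set.

The theorem of Yehudai et al. requires correctness only on graphs *all* of whose patterns lie in $P$. Deleting the patterns that occur in no such graph leaves a closed set. Hence any bound for closed sets is a bound for their problem. We also treat general sets, where a node must be labeled correctly even if its neighbors have patterns outside $P$.

### 3.2 Summary of the argument

**(i) Sparse binary codes survive aggregation.** We encode each pattern by indicators of random slabs. A slab detects any given linear combination of patterns with probability comparable to the sparsity of the code. As a result, the ratio between the largest norm and the smallest distance of the aggregated codes is $O(N)$ at every layer. The losses do not multiply from layer to layer.

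**(ii) Narrow GNNs fall behind WL.** A ReLU neuron can tell two inputs from two copies of their midpoint only if its hyperplane passes between them. We build a graph in which missing one of many such tests delays the network by a full layer. Repeating the construction exhausts any fixed number of spare layers.

**(iii) Bad minima need little extra width.** A narrow GNN can count unseen patterns. Adding this count to a correct model changes its predictions only outside the training distribution.

## 4. Narrow GNNs fit local patterns

Our main result is the following.

**Theorem 4.1.** *Let $d,N\ge1$, let $P$ be a nonempty finite set of $d$-patterns of degree at most $N$, and let $y_p\in\mathbb R$ for $p\in P$. There is a GNN with $d+1$ layers that fits these labels and has width at most*

$$
\max\big\{c_0N\log(N+1),\ 2\lceil\sqrt{|P|}\,\rceil\big\}\quad\text{if $P$ is closed},
$$

$$
\max\big\{c_0\,dN\log(N+1),\ 2\lceil\sqrt{|P|}\,\rceil\big\}\quad\text{in general}.
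$$

The proof is in Appendix A. Compared with the theorem of Yehudai et al., the first bound removes the dependence on $d$ and $|C|$, is nearly linear in $N$, and saves a layer. The square-root term is unchanged up to rounding.

The main step is to keep patterns apart while they are being aggregated. Put $Q_d=P$. Let $Q_{t-1}$ consist of the $(t-1)$-patterns that appear in members of $Q_t$, either as the node's own pattern or as a neighbor's. Let $M=\max_{1\le t\le d}|Q_t|$.

**Theorem 4.2.** *For $P$ as above, there is a $d$-layer GNN of width at most $c_1N\log(2M)$ such that, for every $1\le t\le d$, nodes with different $t$-patterns in $Q_t$ have different states after $t$ layers.*

In particular, on any given $n$-node graph of maximal degree $N$, width $O(N\log n)$ suffices to reproduce WL round for round, with one ReLU layer per round. For bounded degree, this is exponentially smaller than the bound $O(n)$ of Geerts et al. (2021).

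## 5. The width is nearly optimal

We first show that the dependence on the degree is unavoidable, even for distinguishing two nodes with $k$ spare layers.

**Theorem 5.1.** *Let $k\ge0$, $N\ge9$ and $d\ge20(k+1)\log N$ be integers. There are graphs $G_1,G_2$ with two node features and maximal degree at most $N$, each containing a pair of nodes with different $d$-patterns, such that:*

*(a) $G_1$ has at most $44(k+1)N+2d$ distinct $d$-patterns. Every GNN with at most $d+k$ layers that gives its pair different final states has width at least $\lfloor (N-1)/2\rfloor$.*

*(b) $G_2$ has at most $2^d$ nodes. Every GNN with at most $d+k$ layers that gives its pair different final states has width at least*

$$
\frac{c_2\,dN}{(k+1)\log^3N}.
$$

The graphs are fixed before the weights are chosen. Part (b) shows that the factor $d$ in the general bound of Theorem 4.1 is necessary already for $|P|=2$. It also shows that the bound $O(N\log n)$ for reproducing WL is attained up to a factor $O(\log^3N)$.

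The next theorem concerns the square-root term and the depth.

**Theorem 5.2.** *Let $d,K\ge1$ and $s\in\{2,3\}$. There is a graph of maximal degree $s$, with at most $K^s+sKd$ distinct $d$-patterns, that contains $K^s$ nodes with pairwise different $d$-patterns and has the following property. For Lebesgue-almost every real labeling of these nodes, every GNN that outputs the labels has*

*(a) width greater than $K/8$, if $s=2$ and it has at most $d+2$ layers;*

*(b) width at least $K^2/5$, if $s=3$ and it has at most $d$ layers.*

Both theorems are proved in Appendix B. Taking $K\ge d$ in Theorem 5.2(b) shows that $d$ layers can require width $\Omega(|P|^{2/3})$ on closed sets of degree three. Thus Theorem 4.1 is false with $d$ layers.

To summarize, let $W(d,N,m)$ be the least width with which $(d+2)$-layer GNNs fit all labelings of all sets of at most $m$ $d$-patterns of degree at most $N$, over all feature sets. Define $W_{\rm cl}(d,N,m)$ in the same way for closed sets.

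**Corollary 5.3.** *Let $N\ge9$ and $d\ge60\log N$. Then*

$$
\Omega(\sqrt m+N)\le W_{\rm cl}(d,N,m)\le O(\sqrt m+N\log N)\qquad\text{for } m\ge132N+3d^2,
$$

$$
\Omega\Big(\sqrt m+\frac{dN}{\log^3N}\Big)\le W(d,N,m)\le O(\sqrt m+dN\log N)\qquad\text{for } m\ge2.
$$

For each fixed $N\ge9$, the second line determines $W$ up to constants as $\sqrt m+d$. The lower bounds for closed sets are witnessed on the graphs that define those sets. They therefore apply to the original requirement of Yehudai et al.

**The role of depth.** Some restriction on depth is needed in Theorem 5.1. With $2d$ layers, width $2\lceil\sqrt M\rceil$ suffices for any degree (Remark A.3). The term linear in $N$ is the cost of keeping pace with WL.

## 6. "Bad" global minima in narrow GNNs

Let $\mathcal D_1$ and $\mathcal D_2$ be finitely supported training and test distributions on graphs of maximal degree at most $N$. Let $m$ be the total number of $d$-patterns in their supports, and put

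$$
w_0=\max\{c_0N\log(N+1),\,2\lceil\sqrt m\rceil\}.
$$

**Theorem 6.1.** *Suppose that every test graph contains a $d$-pattern that occurs in no training graph. Consider a graph regression task solved by a $d$-layer GNN of width $w$. For every $E>0$, some $(d+1)$-layer GNN of width at most $w+w_0$ is exact on every training graph and has error at least $E$ on every test graph. Its readout has one additional neuron per hidden layer.*

For node tasks, let $\mathcal D_i^d$ be the distribution of the $d$-pattern of a uniform node in a graph drawn from $\mathcal D_i$. We average the 0–1 loss in the same way.

**Theorem 6.2.** *Consider a node classification task with at least two classes that is solved by a $d$-layer GNN. For every $\epsilon>0$, some $(d+1)$-layer GNN of width at most $w_0$ has loss below $\epsilon$ on $\mathcal D_1$ and loss*

$$
\max_{A:\ \mathcal D_1^d(A)<\epsilon}\mathcal D_2^d(A)
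$$

*on $\mathcal D_2$, where $A$ ranges over sets of $d$-patterns.*

Yehudai et al. obtained these conclusions with depths $d+3$ and $d+2$, respectively, from their exponentially wide construction. The proofs in Appendix C follow their reductions, using Theorem 4.1 in its place.

## 7. Related work

**Simulating WL.** Xu et al. (2019) and Morris et al. (2019) established the connection between GNNs and WL. The ReLU construction of Morris et al. has width linear in the number of nodes and uses two layers per round. Geerts et al. (2021) reduced this to one layer. Aamand et al. (2022) achieved logarithmic message length and polylogarithmic size with multilayer update networks. We borrow their idea of using random binary codes whose sums distinguish multisets. Unrolling their updates into layers of the form (1) multiplies the depth, whereas our codes take one layer per round. For analytic nonpolynomial activations, one-dimensional states suffice for separation (Amir et al., 2023; Bravo et al., 2024).

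**Lower bounds.** Aamand et al. proved logarithmic lower bounds on message length and on the number of ReLU units. Khalife and Basu (2023) showed that no fixed piecewise polynomial GNN matches WL on all graphs. Cancellation within a linear region of ReLU appears in Xu et al. (2019) and Amir et al. (2023). Cui et al. (2024) study communication costs with unrestricted local computation. Dai et al. (2026) track radius and margin through random layers with max aggregation, and prove tower-type width bounds for that model. The conjunction gadget in our lower bound is that of Cai, Fürer and Immerman (1992), used as a logic gate by Grohe (1999).

**Memorization.** Fitting $m$ points with two hidden layers of width about $2\sqrt m$ is known (Yun et al., 2019), and Yehudai et al. use it as well. We include a short proof. Random hyperplanes and sparse codes have been used to memorize separated points (Vershynin, 2020; Rajput et al., 2021; Dirksen et al., 2022), and randomly shifted slabs are familiar from locality-sensitive hashing (Datar et al., 2004). Here we need to detect arbitrary signed combinations of points, with a guarantee that does not deteriorate under iteration.

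## 8. Conclusion and discussion

A ReLU GNN can choose its output freely on the $d$-patterns of a dataset with $d+1$ layers and width $O(\sqrt{|P|}+N\log N)$. The obstruction to size generalization identified by Yehudai et al. therefore does not require exponentially wide models.

Several gaps remain. Our upper and lower bounds differ by a factor $\log N$ for closed sets and $\log^4N$ for general sets. The degree lower bounds assume $d=\Omega(\log N)$, so narrower networks may exist for constant $d$. Our constants are large, and earlier bounds can be smaller for small parameters or very dense graphs. Finally, these are existence results, and they do not determine which minima training will find.

# Appendix

## A. Proofs from Section 4

We begin with the lemma that is applied in every layer. Its bound is independent of the dimension and of the number of points.

**Lemma A.1.** *Let $R\ge1$, and let $X$ be a finite subset of a Euclidean space, with norms at most $R$ and pairwise distances at least $1$. Draw a standard Gaussian vector $\mathbf g$ and, independently, $b$ uniformly from $[-3R,3R]$. Put*

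$$
\phi(\mathbf x)=\mathbf 1[\,b\le\langle\mathbf g,\mathbf x\rangle<b+1\,],\qquad \rho=\frac1{6R}.
$$

*Then $\Pr[\phi(\mathbf x)=1]\le\rho$ for every $\mathbf x\in X$, and every nonzero function $\mu:X\to\mathbb R$ satisfies*

$$
\Pr\Big[\sum_{\mathbf x\in X}\mu(\mathbf x)\phi(\mathbf x)\ne0\Big]\ge\frac{\rho}{32}.
$$

*Proof.* The first claim follows by conditioning on $\mathbf g$.

For the second, let $\mathbf x_1,\dots,\mathbf x_s$ be the support of $\mu$. Put $u_i=\langle\mathbf g,\mathbf x_i\rangle$ and $\varepsilon=1/(8s)$. Call $i$ *good* if $|u_i|\le2R$ and, for all $j\neq i$,

$$
|u_i-u_j|>\varepsilon\quad\text{and}\quad|u_i-(u_j-1)|>\varepsilon .
$$

Chebyshev's inequality gives $\Pr[|u_i|>2R]\le1/4$. Each difference $u_i-u_j$ is Gaussian with variance at least $1$, so its density is below $1/2$. Each of the $2(s-1)$ displayed conditions therefore fails with probability at most $\varepsilon$. Hence $i$ is good with probability at least $1/2$.

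Fix $\mathbf g$. As a function of $b$, the sum in the lemma is

$$
F(b)=\sum_{j=1}^s\mu(\mathbf x_j)\,\mathbf 1[u_j-1<b\le u_j].
$$

If $i$ is good, all terms with $j\ne i$ are constant on $I_i=(u_i-\varepsilon/2,\,u_i+\varepsilon/2)$. The $i$-th term equals $\mu(\mathbf x_i)\neq0$ on the left half of $I_i$ and vanishes on the right half. So $F$ is nonzero throughout at least one half of $I_i$.

The intervals of good indices are disjoint and contained in $[-3R,3R]$. The expected length of $\{b\in[-3R,3R]:F(b)\ne0\}$ is thus at least $(s/2)(\varepsilon/2)=1/32$. Dividing by $6R$ proves the claim. ∎

**Proof of Theorem 4.2.** Set

$$
R=12(N+1),\qquad \rho=\frac1{6R},\qquad L=\Big\lceil\frac{512\ln(2M)}{\rho}\Big\rceil,\qquad\lambda=\rho L .
$$

Every layer will have $4L=O(N\log(2M))$ neurons. Denote the input of layer $t$ by

$$
\mathbf z_v^{(t)}=\Big(\mathbf h_v^{(t-1)},\sum_{u\in\mathcal N(v)}\mathbf h_u^{(t-1)}\Big).
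$$

We construct the layers in order, maintaining the following invariant.

> $(I_t)$ There are vectors $\mathbf x_t(q)$, $q\in Q_t$, with norms at most $R$ and pairwise distances at least $1$. One linear map sends $\mathbf z_v^{(t)}$ to $\mathbf x_t(q)$ whenever a node $v$, in any graph, has $t$-pattern $q\in Q_t$.

For $t=1$, take the identity map. If the $1$-pattern of $v$ lies in $Q_1$, then $\mathbf z_v^{(1)}$ is an integer vector of norm at most $N+1$. Different $1$-patterns give different vectors, so $(I_1)$ holds.

*Choosing the code.* Assume $(I_t)$. Draw $L$ independent functions $\phi_1,\dots,\phi_L$ as in Lemma A.1, and put

$$
\Phi(q)=\big(\phi_i(\mathbf x_t(q))\big)_{i\in[L]}\in\{0,1\}^L.
$$

Form a list of nonzero functions $\mu:Q_t\to\mathbb Z$ as follows.

- For each unordered pair $q\ne q'$ in $Q_t$, include $\mathbf 1_q-\mathbf 1_{q'}$.
- If $t<d$, then for each unordered pair in $Q_{t+1}$ with different neighbor multisets, include the difference of their multiplicity functions.

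The list has at most $M^2$ members. We claim that, with positive probability,

$$
\|\Phi(q)\|^2\le2\lambda\ \text{ for all }q\in Q_t,\qquad
\Big\|\sum_q\mu(q)\Phi(q)\Big\|^2\ge\frac\lambda{64}\ \text{ for all listed }\mu. \tag{2}
$$

By Lemma A.1, $\|\Phi(q)\|^2$ is binomial with mean at most $\lambda$. By Chernoff's bound, it exceeds $2\lambda$ with probability at most $e^{-\lambda/3}$. The number of nonzero coordinates of the integer vector $\sum_q\mu(q)\Phi(q)$ is binomial with mean at least $\lambda/32$. It is below $\lambda/64$ with probability at most $e^{-\lambda/256}$. Since $\lambda\ge512\ln(2M)$, the total failure probability is at most

$$
Me^{-\lambda/3}+M^2e^{-\lambda/256}\le\tfrac12.
$$

Fix an outcome that satisfies (2).

*Realizing the code.* For a fixed $\theta$, on any finite set of real numbers $u$ we have

$$
\mathbf 1[u\ge\theta]=\sigma\Big(\frac{u-\theta}{\eta}+1\Big)-\sigma\Big(\frac{u-\theta}{\eta}\Big)
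$$

for all sufficiently small $\eta>0$. Each $\phi_i$ is a difference of two such indicators. By $(I_t)$, there is therefore a layer of the form (1), with $4L$ neurons, such that a fixed linear function of $\mathbf h_v^{(t)}$ equals $\Phi(q)$ whenever $v$ has $t$-pattern $q\in Q_t$. By (2), $\Phi$ is injective, so this layer separates $Q_t$.

*Restoring the invariant.* Suppose $t<d$. For $p=(q_0,S)\in Q_{t+1}$, where $S$ is the neighbor multiset, define

$$
\mathbf x_{t+1}(p)=\frac8{\sqrt\lambda}\Big(\Phi(q_0),\ \sum_{q\in S}\Phi(q)\Big).
$$

If $v$ has pattern $p$, then $v$ and all its neighbors have $t$-patterns in $Q_t$. So this vector is a fixed linear function of $\mathbf z_v^{(t+1)}$. By (2), its norm is at most $8\sqrt2\,(N+1)\le R$. Two distinct patterns differ in $q_0$ or in $S$, so (2) also shows that their vectors are at distance at least $1$. This proves $(I_{t+1})$. ∎

The last two layers use the following form of the memorization theorem of Yun et al. (2019).

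**Lemma A.2.** *Arbitrary real labels on $m$ distinct points of $\mathbb R$ can be fitted by a ReLU network with two hidden layers of width at most $2\lceil\sqrt m\rceil$ and a linear output.*

*Proof.* Let $s=\lceil\sqrt m\rceil$, and add points so that there are $s^2$. Split them into $s$ consecutive groups $u_{g,1}<\dots<u_{g,s}$, with labels $y_{g,i}$.

For each group $g$, choose two distinct thresholds $\theta$ below it and above all earlier groups. The two neurons $\sigma(u-\theta)$ vanish on earlier groups and span the affine functions on group $g$. These $2s$ neurons form the first layer. By induction over the groups, their span contains every function on the points that is affine on each group.

Pick $u_{g,0}<u_{g,1}$. The system

$$
y_{g,i}=\sum_{j=1}^s a_{g,j}\,\sigma(u_{g,i}-u_{g,j-1}),\qquad i\in[s],
$$

is triangular with positive diagonal, so it has a solution. Let $f_j^\pm$ equal $\sigma(\pm a_{g,j})(u-u_{g,j-1})$ on group $g$. These functions lie in the span of the first layer. The second layer consists of the $2s$ neurons $\sigma(f_j^\pm)$, and $\sum_j\big(\sigma(f_j^+)-\sigma(f_j^-)\big)$ fits the labels. ∎

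**Proof of Theorem 4.1.** Take the network from Theorem 4.2. The input $\mathbf z_v^{(d)}$ of its last layer is a function of the $d$-pattern of $v$. This function is injective on $P$, because the output of that layer is. Choose a linear functional that takes distinct values on these finitely many inputs, and apply Lemma A.2 to the values, with labels $y_p$.

Replace layer $d$ by the first hidden layer of the lemma, composed with the functional. Use the second hidden layer as layer $d+1$, with $W_1^{(d+1)}=0$. Writing $m=|P|$, the resulting GNN fits the labels with width at most

$$
\max\{c_1N\log(2M),\,2\lceil\sqrt m\rceil\}.
$$

If $P$ is closed, every member of $Q_t$ is the $t$-pattern of a node of the graph defining $P$. The $d$-pattern of a node determines its $t$-pattern, so $M\le m$. In general $|Q_{t-1}|\le(N+1)|Q_t|$, which gives

$$
\log(2M)\le2\max\{\log(2m),\,d\log(N+1)\}.
$$

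It remains to absorb the term $2c_1N\log(2m)$. If it is at most $2\sqrt m$, we are done. Otherwise, the inequality $\log(2m)\le5m^{1/4}$ gives $m^{1/4}<5c_1N$, and the term is $O(N\log(N+1))$. ∎

**Remark A.3.** With two layers per round, Lemma A.2 alone suffices. Use it to assign the code $(N+1)^i$ to the $i$-th member of $Q_t$. A node's code and the sum of its neighbors' codes then determine its pattern in $Q_{t+1}$, as in Xu et al. (2019). Project these pairs injectively to a line and repeat, assigning the labels in the last round. This gives $2d$ layers of width at most $2\lceil\sqrt M\rceil$.

## B. Proofs from Section 5

### B.1 Layered graphs

We may work with multigraphs, counting neighbors with multiplicity. Indeed, given a loopless multigraph of maximal degree at most $N$, replace each node $v$ by the nodes $(v,i)$, $i\in\mathbb Z_N$, with the same feature. For each pair joined by $e$ parallel edges, fix an order $(u,v)$ and join $(u,i)$ to $(v,i+j)$ for all $i$ and $0\le j<e$. The resulting graph is simple. By induction, $(v,i)$ has the same patterns and GNN states as $v$.

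A multigraph with levels $V_0,\dots,V_d$ is **layered** if:

- edges join only consecutive levels;
- within a level, all nodes have the same number of downward edges and the same number of upward edges;
- $V_0$ has two nodes, one of which has feature $1$, and all other nodes of the graph have feature $0$.

The **type** of $v\in V_j$ is its $j$-pattern. Fix a GNN, and extend it by identity layers so that states are defined at all times. For $\tau\ge-1$, a level is **silent up to time $\tau$** if its nodes have a common state at each time $0\le t\le\tau$.

**Lemma B.1.** *In a layered multigraph the following hold.*

*(i) If $V_\ell$ is silent up to time $\tau$, then $V_{\ell+j}$ is silent up to time $\tau+j$ for every $j\ge0$.*

*(ii) In this situation, define the front state of $v\in V_{\ell+j}$ by $\mathbf f(v)=\mathbf h_v^{(\tau+j+1)}$. For $j\ge1$,*

$$
\mathbf f(v)=\sigma\Big(U_j\sum_{u\text{ lower neighbor of }v}\mathbf f(u)+\mathbf b_j\Big), \tag{3}
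$$

*where $U_j$ and $\mathbf b_j$ do not depend on $v$.*

*(iii) For $j\geq1$, two nodes of $V_j$ have the same type if and only if their lower neighbors have the same multiset of types.*

*Proof.* We prove (i) by induction on the time $t$, for all $j$ simultaneously. The case $j=0$ is the hypothesis. At time $0$, all higher levels have feature $0$. If $j\ge1$ and $1\le t\le\tau+j$, then $V_{\ell+j}$ and each adjacent level have a common state at time $t-1$. The upward and downward degrees are constant on $V_{\ell+j}$, so (1) gives a common state at time $t$.

For (ii), consider the update at time $\tau+j+1$. By (i), the contributions of the node itself and of its upper neighbors do not depend on $v$. Absorb them into $\mathbf b_j$. The states of the lower neighbors at time $\tau+j$ are their front states.

For (iii), apply the induction of (i) to patterns in place of states, with $\ell=0$ and $\tau=-1$. It shows that $V_j$ and $V_{j+1}$ each have a common $(j-1)$-pattern. The only varying part of the $j$-pattern of a node in $V_j$ is therefore the multiset of types of its lower neighbors. ∎

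### B.2 Forcing a delay

Let $K=2^r$ with $r\ge1$. A **bag** of size $\nu$ is a nonnegative integer vector indexed by $\mathbb Z_K$ whose entries sum to $\nu$. A **test** is a pair $(B,B')$ of distinct bags of size $\nu$ whose midpoint is also a bag. A nonempty list of tests is **$w$-hard** if, for any affine functions $\alpha_1,\dots,\alpha_w$ on $\mathbb R^K$, some test in the list satisfies

$$
\mathbf 1[\alpha_i(B)>0]=\mathbf 1[\alpha_i(B')>0]\qquad\text{for all }i\in[w].
$$

**Lemma B.2.** *Let $N\ge9$. Fix a list of $T$ tests with bag size $\nu\le N-1$, where $T$ is a power of two. Put $H=3\log(TK)+3$, and let $d\ge(k+1)H$. There is a layered multigraph of maximal degree at most $N$, with at most $22(k+1)TK+2d$ nodes, whose top level $V_d$ consists of two nodes with different $d$-patterns. If the list is $w$-hard, every GNN of width at most $w$ with at most $d+k$ layers gives these two nodes the same final state.*

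*Proof.* **Construction of a block.** Start from a level with two nodes of different types, and add the following levels. All claims about types follow from Lemma B.1(iii).

1. *Branching ($r-1$ levels).* Given $K'\ge2$ nodes of distinct types, indexed by $\mathbb Z_{K'}$, add $2K'$ nodes whose lower neighbor multisets are $\{c,c,c\}$ and $\{c,c,c+1\}$, for $c\in\mathbb Z_{K'}$. The new types are distinct, and every old node receives six upward edges. We end with $K$ nodes $x_c$, $c\in\mathbb Z_K$, of distinct types.

2. *Copying ($\log(4T)$ levels).* Above each node, place two nodes that have it as their only lower neighbor. We end with $4T$ copies of each $x_c$. Two copies have the same type exactly when they come from the same $x_c$. Arrange them into $4T$ groups, each with one copy of every $x_c$.

3. *Bags (one level).* For each test $(B,B')$, with midpoint $D$, label four groups by $B,B',D,D$. Above a group labeled $E$, place nodes $E_s$, $s\in\mathbb Z_K$. Join $E_s$ to the group's copy of $x_{c+s}$ by $E(c)$ edges, for each $c$. Every new node has $\nu$ downward edges, and every copy has $\nu$ upward edges.

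4. *Comparison (one level).* For each test and each $s$, add a *couple* of nodes $(a,b)$. Join $a$ to $B_s$ and $B'_s$, and join $b$ to the two nodes $D_s$. The nodes $B_s,B'_s$ have different types, while the two nodes $D_s$ have the same type. Hence $a$ and $b$ have different types. There are $TK$ couples.

5. *Conjunction ($2\log(TK)$ levels).* Pair up the couples. Above each pair $(a,b),(a',b')$, place four nodes $[aa'],[bb'],[ab'],[ba']$, named after their lower neighbors. Above these, place a new couple $(a'',b'')$. Join $a''$ to $[aa']$ and $[bb']$, and join $b''$ to $[ab']$ and $[ba']$. The type of $[aa']$ differs from those of both $[ab']$ and $[ba']$, so $a''$ and $b''$ have different types. Repeat until one couple remains.

The block adds $H$ levels and at most $2K+8TK+4TK+2TK+6TK\le22TK$ nodes. Stack $k+1$ blocks on $V_0$, and extend the final couple by two disjoint paths to level $d$. The result is layered, has maximal degree at most $\max\{9,\nu+1\}\le N$, and has the stated size. Its two top nodes have different types, that is, different $d$-patterns.

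**Each block costs an extra layer.** Assume that the list is $w$-hard, and fix a GNN of width at most $w$. Suppose that the bottom level of a block is silent up to time $\tau$, and consider the corresponding front states.

By (3), all copies of a given $x_c$ have the same front state. Applying (3) once more, there is a single affine map $\boldsymbol\alpha$, with at most $w$ coordinates, such that $\mathbf f(E_0)=\sigma(\boldsymbol\alpha(E))$ for every group label $E$. By hardness, there is a test $(B,B')$ for which each coordinate of $\boldsymbol\alpha$ is either positive at both bags or nonpositive at both. Then $\sigma\circ\boldsymbol\alpha$ is affine on the segment between them, so

$$
\mathbf f(B_0)+\mathbf f(B'_0)=2\mathbf f(D_0).
$$

By (3), the couple of this test with $s=0$ satisfies $\mathbf f(a)=\mathbf f(b)$.

This equality passes through a conjunction. If $\mathbf f(a)=\mathbf f(b)$, then $\mathbf f([aa'])=\mathbf f([ba'])$ and $\mathbf f([bb'])=\mathbf f([ab'])$, and hence $\mathbf f(a'')=\mathbf f(b'')$. The case $\mathbf f(a')=\mathbf f(b')$ is symmetric. So the two top nodes of the block have equal front states. Together with Lemma B.1(i), this shows that the top level of the block is silent up to time $\tau+H+1$.

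The level $V_0$ is vacuously silent up to time $-1$. After $k+1$ blocks, $V_{(k+1)H}$ is silent up to time $(k+1)H+k$. By Lemma B.1(i), $V_d$ is silent up to time $d+k$. ∎

**Proof of Theorem 5.1(a).** Take $K=2$, $T_0=\lfloor(N-1)/2\rfloor$ and $\nu=2T_0$. The bags $(2i,\nu-2i)$, $0\le i\le T_0$, lie on a line, and consecutive bags form $T_0$ tests. For an affine $\alpha$, the indicator $\mathbf 1[\alpha>0]$ changes at most once along the line. The list is therefore $(T_0-1)$-hard.

Repeat tests until their number $T$ is a power of two, with $T<2T_0<N$. Then $H\le3\log N+6\le20\log N$, so Lemma B.2 applies. The multigraph has at most $44(k+1)N+2d$ nodes, and passing to a simple graph creates no new patterns. ∎

### B.3 A harder list of tests

For part (b), we need the number of hyperplanes to grow with the product of $N$ and $\log K$. We use a random bag in which replacing two elements rarely crosses any given hyperplane.

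**Lemma B.3.** *Let $N\ge9$ and $K=2^r$ with $r\ge2$. There is a list of at most $N^3K^4/2$ tests, with a common bag size at most $N-1$, that is $w$-hard for every positive integer*

$$
w<\frac{(r-1)N}{64\log^3N}.
$$

*Proof.* Put $s=\lfloor N/(2\log N)\rfloor\ge1$ and $\delta=8\log^2N/N$. Then $s\ge N/(4\log N)$ and $\sum_{j\le s}1/j\le\log N$. For $j\in[s]$, let $n_j=\lfloor s/j\rfloor$. Independently draw $x_j,y_j$ uniformly from $\mathbb Z_K$ and $i_j$ uniformly from $\{0,\dots,n_j\}$. With $\mathbf e_c$ denoting the standard basis vectors, define

$$
A=\sum_{j=1}^s\big(i_j\mathbf e_{x_j}+(n_j-i_j)\mathbf e_{y_j}\big).
$$

For $z\in\mathbb Z_K$, the bag $A+2\mathbf e_z$ has size $\nu=2+\sum_jn_j\le2+N/2\le N-1$.

For an affine function $\alpha$, let $\psi_\alpha(A)$ be the probability, over independent uniform $z,z'\in\mathbb Z_K$, that exactly one of $\alpha(A+2\mathbf e_z)$ and $\alpha(A+2\mathbf e_{z'})$ is positive.

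**Step 1: $\mathbb E\,\psi_\alpha(A)\le\delta$.** Let $a_c$ be the linear coefficients of $\alpha$. The variables

$$
\Delta_0=|a_z-a_{z'}|,\qquad \Delta_j=|a_{x_j}-a_{y_j}|\quad(j\in[s])
$$

are independent and identically distributed. Let $J$ be the least $j\in[s]$ with $\Delta_j\ge\Delta_0$, and let $J=s$ if there is none. For $0\le j<s$, the event $J>j$ requires $\Delta_0$ to be the strict maximum of $\Delta_0,\dots,\Delta_j$. By symmetry, this has probability at most $1/(j+1)$. Hence $\mathbb EJ\le\log N$.

Condition on $z,z'$ and all $x_j,y_j$. The event defining $\psi_\alpha$ says that $\alpha(A)$ lies in a fixed half-open interval of length $2\Delta_0$. We claim that its conditional probability is at most $2J/s$. This is immediate if $\Delta_0=0$ or $J=s$. Otherwise, condition also on $i_j$ for $j\ne J$. Then $\alpha(A)$ is uniform on an arithmetic progression with $n_J+1>s/J$ terms and spacing $\Delta_J\ge\Delta_0$. At most two terms lie in the interval, which proves the claim. Thus $\mathbb E\,\psi_\alpha(A)\le2\log N/s\le\delta$.

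**Step 2: one sample works for all $\alpha$.** The function $\psi_\alpha$ depends only on the set of bags of size $\nu$ on which $\alpha$ is positive. There are at most $K^{N-1}$ bags of this size. Halfspaces in $\mathbb R^K$ have VC dimension $K+1$, so the Sauer–Shelah lemma bounds the number of these sets by

$$
(K^{N-1}+1)^{K+1}\le K^{N(K+1)}\le e^{NK^2}.
$$

Draw $S=N^3K^2$ independent copies $A_1,\dots,A_S$ of $A$. Fix $\alpha$. Since $0\le\psi_\alpha\le1$, Hoeffding's inequality shows that the average of the $\psi_\alpha(A_i)$ exceeds $2\delta$ with probability at most $e^{-2S\delta^2}\le e^{-2NK^2}$. By a union bound, we can fix a sample with

$$
\frac1S\sum_{i=1}^S\psi_\alpha(A_i)\le2\delta\qquad\text{for every affine }\alpha. \tag{4}
$$

Our list consists of the tests $(A_i+2\mathbf e_z,\,A_i+2\mathbf e_{z'})$, for $i\in[S]$ and unordered pairs $z\ne z'$. It has at most $N^3K^4/2$ members.

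**Step 3: hardness.** Let $\alpha_1,\dots,\alpha_w$ be affine. By (4), some $A_i$ satisfies $\sum_j\psi_{\alpha_j}(A_i)\le2\delta w$. For $z\in\mathbb Z_K$, put

$$
\boldsymbol\xi_z=\big(\mathbf 1[\alpha_j(A_i+2\mathbf e_z)>0]\big)_{j\in[w]}.
$$

The average Hamming distance between $\boldsymbol\xi_z$ and $\boldsymbol\xi_{z'}$ is at most $2\delta w$. By averaging and Markov's inequality, some Hamming ball of radius $4\delta w$ contains $\boldsymbol\xi_z$ for at least $K/2$ values of $z$.

Let $\gamma=\min\{4\delta,1/2\}$. The ball has at most $2^{w\operatorname{ent}(\gamma)}$ points, where $\operatorname{ent}$ is the binary entropy. Since $1/N\le\gamma\le1/2$,

$$
\operatorname{ent}(\gamma)\le2\gamma\log(1/\gamma)\le8\delta\log N=\frac{64\log^3N}{N}.
$$

For $w$ in the stated range, the ball has fewer than $2^{r-1}=K/2$ points. Hence $\boldsymbol\xi_z=\boldsymbol\xi_{z'}$ for some $z\ne z'$, as required. ∎

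**Proof of Theorem 5.1(b).** Let $r=\lfloor d/(30(k+1))\rfloor$. The assumptions give $r\ge2$. Take the list from Lemma B.3, and repeat tests until their number is a power of two $T\le N^3K^4$. Then

$$
H\le9\log N+3+15r\le10\log N+15r\le\frac d{k+1},
$$

so Lemma B.2 applies. Since $r-1\ge(r+1)/3\ge d/(90(k+1))$, distinguishing the top nodes requires width at least

$$
\frac{(r-1)N}{64\log^3N}\ge\frac{dN}{5760(k+1)\log^3N}.
$$

Finally, $TK\le2^{d/3-1}$, $N\le2^{d/20}$, $k+1\le d$ and $d\ge60$. The corresponding simple graph therefore has at most

$$
N\big(22(k+1)TK+2d\big)\le13d\cdot2^{d/20+d/3}\le2^d
$$

nodes. ∎

### B.4 Counting parameters

**Proof of Theorem 5.2.** For each $\mathbf a\in[K]^s$, take a tree consisting of a center and $s$ legs, each with $d$ edges. The far end of leg $i$ has feature $(i,a_i)$, and all other nodes have a common blank feature. Our graph is the disjoint union of these trees.

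The $d$-pattern of a node determines the set of features within distance $d$, so the $K^s$ centers have distinct $d$-patterns. They share a common $(d-1)$-pattern. A node at position $j\ge1$ on leg $i$ is farther than $d$ from the other ends, so its $d$-pattern depends only on $(i,a_i,j)$. This gives at most $K^s+sKd$ patterns.

Consider a GNN of width at most $w$. Pad it with identity layers and zero neurons so that it has exactly the allowed depth, and width $w$ in every layer. At time $d$, the center of tree $\mathbf a$ has state

$$
\sigma\Big(\sum_{i=1}^s\boldsymbol\beta_{i,a_i}\Big)
$$

for some $sK$ vectors $\boldsymbol\beta_{i,a}\in\mathbb R^w$. Here we have absorbed the bias and the center's own contribution into the vectors $\boldsymbol\beta_{1,a}$.

We use the standard fact that a locally Lipschitz map from $\mathbb R^p$ to $\mathbb R^q$ has an image of measure zero when $p<q$.

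(a) The outputs at the centers are a locally Lipschitz function of the $2K$ vectors $\boldsymbol\beta_{i,a}$, the at most $4K$ time-$d$ states at positions $j\le2$, the parameters of the last two layers, and the output map. The number of these real variables is at most

$$
6Kw+2(2w^2+w)+w+1\le6Kw+8w^2.
$$

For $w\le K/8$ this is less than $K^2$, so the attainable labelings have measure zero.

(b) The outputs are a locally Lipschitz function of the $3K$ vectors $\boldsymbol\beta_{i,a}$ and the output map. These comprise $3Kw+w+1\le5Kw$ variables, which is less than $K^3$ for $w<K^2/5$. ∎

**Proof of Corollary 5.3.** The upper bounds follow from Theorem 4.1. For the lower bounds, it suffices to prove each of the two terms separately.

For closed sets, apply Theorem 5.1(a) with $k=2$, and Theorem 5.2(a) with $K=\lfloor\sqrt{m/3}\rfloor\ge d$. In both cases, take $P$ to be all $d$-patterns of the graph, of which there are at most $m$.

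For general sets, take the two patterns in Theorem 5.1(b) with $k=2$, and the $K^2$ center patterns in Theorem 5.2(a) with $K=\lfloor\sqrt m\rfloor$. ∎

## C. Proofs from Section 6

Let $P$ be the set of $d$-patterns in the two supports. It is closed and has $m$ members.

**Proof of Theorem 6.1.** Label a pattern in $P$ by $0$ if it occurs in a training graph, and by $1$ otherwise. Theorem 4.1 gives a $(d+1)$-layer GNN of width at most $w_0$ that fits these labels. By Lemma A.2, its output map is linear.

Run this network in parallel with a GNN $F$ that solves the task, lengthened by one identity layer. After summation over the nodes, a linear function of the new coordinates equals the number $Z(G)$ of nodes with unseen patterns, for every graph $G$ in the two supports. Since $Z(G)\ge0$, one additional neuron per layer carries it through the readout. Output $F(G)+E\cdot Z(G)$. We have $Z(G)=0$ on training graphs and $Z(G)\ge1$ on test graphs. ∎

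**Proof of Theorem 6.2.** The correct class of a node is a function of its $d$-pattern. Encode the classes by real numbers, and choose a set $A\subseteq P$ that attains the maximum in the statement. Assign an incorrect class to each pattern in $A$ and the correct class to every other pattern. Theorem 4.1 fits these labels with $d+1$ layers and width at most $w_0$. The loss on $\mathcal D_i$ is exactly $\mathcal D_i^d(A)$. ∎
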